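# On the Expressive Power of Propositional Planning Formalisms for Long Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

Nebel's compilability results are the standard evidence that conditional effects and Boolean formulae add expressive power to STRIPS. All of his separations are witnessed by one-step plans, so they leave open whether a feature must be paid for at every step or only once per plan. We study polynomial-time compilation schemes that lengthen plans only by an additive term, polynomial in the size of the domain, and prove three universality theorems for formalisms with explicitly listed operators. First, STRIPS with conditional effects absorbs every formalism whose executions can be checked in polynomial time. This covers Boolean formulae over complete states, ground axioms, bounded numeric variables, and finite-trace temporal constraints. Second, if time is measured in GRAPHPLAN's parallel steps, basic STRIPS absorbs all these formalisms with at most five extra steps, contrary to a conjecture of Nebel. Third, in fully observable probabilistic planning with explicitly listed outcomes, basic STRIPS absorbs every formalism with a polynomial-space successor function. The horizon grows additively, and the optimal goal probability $v$ becomes exactly $\eta+(1-\eta)v$, for any chosen inverse polynomial $\eta$. Whether conditional effects can be compiled additively to sequential, deterministic STRIPS remains open. We show that a negative answer would imply $\mathsf{PSPACE}\not\subseteq\mathsf{NP/poly}$.

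## 1. Introduction

When a feature is added to a planning language, one would like to know whether planners must support it or whether it can be translated away. Building on work by Bäckström (1995), Nebel (2000) made this question precise by means of *compilation schemes*. These translate a domain into a polynomially larger one and are classified by how much they lengthen plans. He proved three separations. Conditional effects cannot be compiled away with linear plan growth. Boolean formulae cannot be compiled into conditional effects with linear plan growth. Finally, formulae over partial states cannot be compiled away even with polynomial growth, unless the polynomial hierarchy collapses.

The first two results are naturally read as saying that *each step* of a plan becomes more expensive when the feature is removed. Known compilations fit this reading. Those for conditional effects either enlarge the domain exponentially (Gazen & Knoblock, 1997) or replace each step by a sequence of steps (Nebel, 2000; Gerevini, Percassi, & Scala, 2024). The same kind of replacement occurs in polynomial compilations for temporal goals (Torres & Baier, 2015) and between probabilistic representations (Littman, 1997).

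The lower bounds, however, concern plans with a *single* step. They do not distinguish a compilation that turns $T$ steps into $nT$ steps from one that turns them into $T+n$ steps. Since long plans are what makes planning hard, this distinction matters.

We show that the additive behavior can be achieved in great generality. Table 1 gives a preview. A formalism is *checkable* in a complexity class if one can decide within that class whether a given operator sequence leads from one given state to another.

| Measure | Source | Target | $T$ steps become | Result |
|---|---|---|---|---|
| plan size | P-checkable | STRIPS with conditional effects | exactly $T+D$ | Theorem 2 |
| plan size | coNP-checkable | STRIPS with formulae and partial states | at most $T+2n$ | Theorem 4 |
| time steps | time steps checkable in NP | basic STRIPS | at most $T+5$ | Theorem 6 |
| horizon | probabilistic actions, deterministic PSPACE-checkable outcomes | probabilistic basic STRIPS | at most $T+D$, goal probability shifted by at most $\eta$ | Theorem 10 |

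Table 1: Universality results. Here $n$ is the number of bits of a state, and $D$ is polynomial in the domain size (and in $1/\eta$).

The first two rows show that both of Nebel's unconditional separation theorems disappear once an additive term is allowed. For these pairs the term can even be taken linear in the domain size. The third row refutes his conjecture that conditional effects cannot be removed while preserving the number of GRAPHPLAN time steps. By the last row, all twelve formalisms of his family become equivalent to basic STRIPS once actions may have random outcomes. One case resists our methods, namely sequential, deterministic targets with neither conditional effects nor partial states.

The schemes share one principle. The compiled domain does not compute successor states. The plan announces an occasional intermediate state, and the domain checks many steps at once. The tools come from complexity theory. Guessing intermediate configurations goes back to Nepomnjaščiĭ (1970), and the use of nondeterminism to obtain real-time simulations to Book and Greibach (1970). Spreading a computation over later updates is known in dynamic complexity (Datta, Mukherjee, Schwentick, Vortmeier, & Zeume, 2019). In the probabilistic case we use the sum-check protocol (Lund, Fortnow, Karloff, & Nisan, 1992) and $\mathsf{IP}=\mathsf{PSPACE}$ (Shamir, 1992). We apply sum-check to a batch of instances, as in delegated computation (Goldwasser, Kalai, & Rothblum, 2015; Thaler, 2013; Williams, 2016). Our contribution is the compilation theorems, which to our knowledge are new.

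The paper is organized as follows. Section 2 introduces the formalisms and additive compilability. Sections 3, 4, and 5 treat sequential, parallel, and probabilistic planning. Section 6 examines the remaining case, and Section 7 discusses the results.

## 2. Planning Formalisms and Additive Compilability

### 2.1 The STRIPS Family

A **domain structure** $\Xi=\langle\Sigma,\mathbf O\rangle$ lists a set of atoms and a set of operators. Its size is $\|\Xi\|$. A **state specification** is a consistent set of literals. A complete one is identified with a **state**.

An operator $o$ has a precondition and effects $\Gamma\Rightarrow L$, where $\Gamma$ is a set of formulae and $L$ a set of literals. Let $\mathit{act}(S,o)$ be the union of those $L$ whose condition is entailed by $S$. Let $\mathit{pot}(S,o)$ be the union of those $L$ whose condition holds in some model of $S$. The operator is applicable in $S$ if $S$ entails the precondition, and $\mathit{act}(S,o)$ is consistent and equal to $\mathit{pot}(S,o)$. The literals in $\mathit{act}(S,o)$ then overwrite those in $S$.

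An **instance** $\Pi=\langle\Xi,\mathbf I,\mathbf G\rangle$ adds an initial specification and a goal, both consistent sets of literals. A **plan** is an operator sequence $\Delta$ leading from $\mathbf I$ to a specification containing $\mathbf G$. Its length is $\|\Delta\|$.

Basic STRIPS, written $\mathcal S$, has complete states, unconditional effects, and only atoms in conditions and goals. Subscripts indicate the extensions by literals ($\mathcal L$), Boolean formulae ($\mathcal B$), incomplete specifications ($\mathcal I$), and conditional effects ($\mathcal C$). This gives the twelve formalisms of Nebel (2000).

### 2.2 Checkable Formalisms

More generally, let a **formalism** be any language of domain structures that explicitly list their atoms and operators and assign to each operator a relation $\xrightarrow{o}$ on states. We write $x\xrightarrow{\Delta}y$ for the composition of these relations along $\Delta$. A plan is a sequence $\Delta$ such that $\mathbf I\xrightarrow{\Delta}y$ for *some* state $y$ satisfying $\mathbf G$.

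The formalism is **deterministic** if all the relations are partial functions. It is **$\mathsf C$-checkable** if the set
$$\{(\Xi,x,\Delta,y)\mid x\xrightarrow{\Delta}y\}$$
belongs to the complexity class $\mathsf C$.

Partial specifications fit this definition. We represent one as a state over atoms $p^+$ and $p^-$, which say that $p$ or $\neg p$ belongs to it. Goals are translated in the same way.

**Proposition 1** *All twelve formalisms are deterministic and* coNP*-checkable. All except $\mathcal S_{\mathcal{BI}}$ and $\mathcal S_{\mathcal{BIC}}$ are* P*-checkable.*

**Proof.** If states are complete or conditions are sets of literals, applicability and successors can be computed in polynomial time.

In the general case, let $s$ be the model of $S$ in which all unknown atoms are false, and let $E=\mathit{act}(s,o)$. Then $\mathit{act}(S,o)\subseteq E\subseteq\mathit{pot}(S,o)$. Hence the successor, if it exists, is obtained by overwriting $S$ with $E$, and the only possible run along $\Delta$ can be computed in polynomial time. A step of this run is legal iff

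1. $E$ is consistent and $S$ entails the precondition,
2. $\mathit{act}(s',o)\subseteq E$ for all models $s'$ of $S$, and
3. each literal of $E$ occurs in an effect whose condition is entailed by $S$.

These conditions are in coNP, because coNP is closed under conjunctions and disjunctions of polynomially many instances. ■

**Example 1** *Over complete states, one may allow stratified ground axioms in conditions without losing* P*-checkability. The same holds for bounded integer variables, stored in binary, whose conditions and assignments can be evaluated in polynomial time.*

*The domain structure may also contain a formula $\varphi$ of linear temporal logic on finite traces (De Giacomo & Vardi, 2013) that the state sequence must satisfy. Add one atom for each sub-formula, two operators* begin *and* end, *and control atoms that force these operators to come first and last. The operator* begin *may set the sub-formula atoms in any way that makes the atom of $\varphi$ true. An original operator may change them in any way such that their old values follow from the old state and their new values by the usual expansion laws. The operator* end *leaves them unchanged and requires the values they have on the trace consisting of the current state alone. Given $x$, $\Delta$, and $y$, we can compute the original atoms forwards and the sub-formula atoms backwards. So this formalism is* P*-checkable, although it is not deterministic.*

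### 2.3 Compilation Schemes

Following Nebel (2000), a **compilation scheme** maps $\Pi=\langle\Xi,\mathbf I,\mathbf G\rangle$ to
$$F(\Pi)=\langle f_\xi(\Xi),\ f_i(\Xi)\cup t_i(\Sigma,\mathbf I),\ f_g(\Xi)\cup t_g(\Sigma,\mathbf G)\rangle$$
and preserves the existence of plans. The results of $f_\xi,f_i,f_g$ must have polynomial size. The functions $t_i,t_g$ must be polynomial-time computable and **modular**, that is, they work atom by atom. The scheme is **polynomial-time** if $f_\xi,f_i,f_g$ are polynomial-time computable as well. In all our constructions, $t_i$ and $t_g$ merely rename and duplicate literals, so their modularity will be evident.

A scheme **preserves plan size additively** if each plan $\Delta$ for $\Pi$ gives rise to a plan $\Delta'$ for $F(\Pi)$ with
$$\|\Delta'\|\le\|\Delta\|+D,$$
where $D$ is bounded by a polynomial in $\|\Xi\|$. We write $\mathcal X\preceq^+\mathcal Y$ if there is such a scheme from $\mathcal X$ to $\mathcal Y$.

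We use the following conventions. We write $\Sigma=\{p_1,\dots,p_n\}$ and assume $n\ge2$, adding dummy atoms if necessary. An **idle** operator, which changes nothing, is available for padding. A **block** is a triple $(x,\Delta,y)$ in which $\Delta$ consists of exactly $n$ operators, possibly idle. The block is **valid** if $x\xrightarrow{\Delta}y$.

## 3. Compilability Preserving Plan Size Additively

### 3.1 Conditional Effects Are Universal

Conditional effects can evaluate one layer of a circuit in one step. A deep circuit therefore needs many steps, which is the reason for Nebel's separation of formulae from conditional effects. However, different layers can work on different inputs simultaneously.

The obstacle is that each operator needs the result of the previous one. We remove this dependence by letting the plan announce every $n$th state, one bit per step. Each completed block is then fed into a pipeline that checks it while the plan continues.

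**Theorem 2** *Every* P*-checkable formalism has a polynomial-time compilation scheme to $\mathcal S_{\mathcal C}$ with the following property. There are a polynomially bounded number $D$, depending only on $\Xi$, and a projection from the plans of $F(\Pi)$ onto the plans of $\Pi$ that shortens every plan by exactly $D$ steps. For deterministic formalisms, the projection is a bijection.*

**Proof.** Encode the operators, including the idle one, by bit strings of equal length. In polynomial time we construct a circuit $C$ of fan-in at most two that outputs 1 iff its input is not a valid block. By inserting identity gates, we arrange the gates in layers $1,\dots,d$ such that each layer reads only the preceding one. Layer 0 is the input, and the output gate is in layer $d$. Put $D=n+d$.

We first compile to $\mathcal S_{\mathcal{LC}}$. The atoms are:

- the atoms $\Sigma$ and a copy $X=\{p^x\mid p\in\Sigma\}$;
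- slots $A_1,\dots,A_n$, each a group of atoms holding one operator code;
- one atom for each gate, where the atom of the output gate is called $\mathit{alarm}$;
- position atoms $k_1,\dots,k_n$ and counter atoms $c_1,\dots,c_D$.

The input of $C$ is $(X,A_1\dots A_n,\Sigma)$. We use three sets of effects.

- The set $\mathit{tick}$ contains $p\Rightarrow p^x$ and $\neg p\Rightarrow\neg p^x$ for all $p\in\Sigma$. For each gate and each valuation of its predecessors, it also contains an effect that is conditional on this valuation and gives the gate its corresponding value.
- The set $\mathit{write}(j,o,b)$ is unconditional. It stores the code of $o$ in $A_j$, gives $p_j$ the value $b\in\{0,1\}$, deletes $k_j$, and adds $k_{j+1}$, where $k_{n+1}=k_1$.
- The set $\mathit{count}$ consists of $\top\Rightarrow c_1$ and of $c_i\Rightarrow c_{i+1}$ for $i<D$.

The operators are the following. Each has $\neg\mathit{alarm}$ as an additional precondition.

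| Operator | Precondition | Effects |
|---|---|---|
| $\mathit{step}(j,o,b)$ for $o\in\mathbf O$, $1\le j\le n$ | $k_j,\ \neg c_1$ | $\mathit{write}(j,o,b)$, and $\mathit{tick}$ if $j=1$ |
| $\mathit{pad}(j,b)$ for $2\le j\le n$ | $k_j,\ \neg c_D$ | $\mathit{write}(j,\text{idle},b)$, $\mathit{count}$ |
| $\mathit{flush}$ | $k_1,\ \neg c_D$ | $\mathit{tick}$, $\mathit{count}$, store idle in all slots |

Initially, both $\Sigma$ and $X$ hold $\mathbf I$, the slots are idle, and $k_1$ is the only true position or counter atom. The gates have the values they take on a fixed valid block, namely the idle block on the all-false state. The goal is $\mathbf G\cup\{c_D,\neg\mathit{alarm}\}$.

Ignore the alarm for a moment, and consider an executable sequence that achieves $c_D$. Because of the counter, it consists of some number $T$ of *step* operators followed by exactly $D$ other operators. Because of the position atoms, the latter are $r$ *pad* operators, where $r<n$ and $n$ divides $T+r$, followed by $D-r\ge d+1$ copies of *flush*.

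The first $T+r$ operators form $m=\lceil T/n\rceil$ groups of $n$. Group $i$ writes a sequence $\Delta_i$ into the slots and a state $y_i$ into $\Sigma$. Put $y_0=\mathbf I$. Any choice of $T$ source operators and of states $y_1,\dots,y_m$ arises from exactly one such sequence.

A tick occurs at the start of each group and at each flush, so there are at least $m+d+1$ ticks. Effect conditions are evaluated before the effects take place. Hence tick 1 reads the idle block on $\mathbf I$, and tick $i+1$ reads $(y_{i-1},\Delta_i,y_i)$ for $1\le i\le m$. All later ticks read the idle block on $y_m$.

By induction on $t$, after tick $t$ layer $j$ holds the values of $C$ on the block read at tick $t-j+1$. Ticks with non-positive numbers are deemed to read the fixed valid block. So the verdict on each of the $m$ blocks reaches $\mathit{alarm}$ before the sequence ends, and no other block can raise the alarm.

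The alarm must be false before each operator and at the end. Thus the sequence is a plan iff all $m$ blocks are valid and $y_m$ satisfies $\mathbf G$. Projecting to the source operators in the *step* operators therefore maps the plans of $F(\Pi)$ onto those of $\Pi$. In the deterministic case, the source plan determines the $y_i$, so the projection is injective.

Finally, no operator ever has conflicting active effects. We may therefore replace each atom by a complementary pair of atoms, updated together. This gives an $\mathcal S_{\mathcal C}$ instance with the same plans. ■

Since all plans grow by the same amount, shortest plans correspond to shortest plans. For Nebel's own formalisms, the additive term is small.

**Corollary 3** *$\mathcal S_{\mathcal{BC}}$ can be compiled to $\mathcal S_{\mathcal C}$ in polynomial time with $D=O(n\log\|\Xi\|)=O(\|\Xi\|)$.*

**Proof.** Let $s=\|\Xi\|$. After balancing all formulae (Spira, 1971), the successor of a state under a coded operator, together with an applicability bit, is computed in depth $O(\log s)$. Composing $n$ such circuits and comparing the result with $y$ gives $d=O(n\log s)$. Listing $n$ distinct atoms takes $\Omega(n\log n)$ bits. Hence $n\log s=O(s)$ if $s\le n^2$, and otherwise $n\log s\le\sqrt s\log s=O(s)$. ■

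By Theorem 18 of Nebel (2000), $D$ cannot be replaced by a constant.

### 3.2 Compiling Conditional Effects Away with Partial States

If formulae may be evaluated over partial states, no pipeline is needed. Atoms that remain unknown act as universally quantified variables, so one precondition can check a whole block.

**Theorem 4** *Every* coNP*-checkable formalism can be compiled to $\mathcal S_{\mathcal{BI}}$ in polynomial time such that plans grow by at most $2n$ steps.*

**Proof.** By the Cook–Levin construction, we can compute a formula $\Phi(X,A,Y,U)$ such that the block $(X,A,Y)$ is valid iff $\Phi$ holds for all values of $U$. Use two state registers $Y^0=\Sigma$ and $Y^1$, the slots $A=A_1\dots A_n$, position atoms $k_{e,j}$ for $e\in\{0,1\}$ and $1\le j\le n$, and an atom $\mathit{done}$. The atoms in $U$ occur neither in the initial specification nor in any effect.

For each source operator $o$, possibly idle, and each bit $b$, the operator $\mathit{step}(e,j,o,b)$ requires $k_{e,j}$. If $j=1$, it also requires $\Phi(Y^e,A,Y^{1-e},U)$. It stores $o$ in $A_j$ and $b$ in the $j$th atom of $Y^e$. It then moves the position to $k_{e,j+1}$, or to $k_{1-e,1}$ if $j=n$. A final operator requires $k_{1,1}$ and $\Phi(Y^1,A,Y^0,U)$, deletes $k_{1,1}$, and adds $\mathit{done}$.

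Initially, both registers hold $\mathbf I$, the slots are idle, the position is $k_{1,1}$, and $\mathit{done}$ is false. The goal is $\mathbf G\cup\{\mathit{done}\}$.

A plan consists of an even number of groups of $n$ steps, followed by the final operator. The groups write their announced states alternately into $Y^1$ and $Y^0$. The operator following a group is applicable iff that group's block is valid, and the last announced state is in $\Sigma$. So plan existence is preserved, and a plan of length $T$ yields one of length $2n\lceil T/2n\rceil+1\le T+2n$. ■

Under linear plan growth, formulae and conditional effects are incomparable. Under additive growth, the family becomes a chain. Write $[\mathcal S_{\mathcal{LI}}]$ for the four formalisms without $\mathcal B$ and $\mathcal C$, and $[\mathcal S_{\mathcal{LIC}}]$ for the four with $\mathcal C$ but without $\mathcal B$. The members of each of these classes are compilable to each other with constant additive growth (Nebel, 2000, Theorems 6 and 9).

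**Corollary 5** *With $\equiv^+$ denoting additive compilability in both directions,*
$$[\mathcal S_{\mathcal{LI}}]\ \preceq^+\ \mathcal S_{\mathcal B}\ \preceq^+\ [\mathcal S_{\mathcal{LIC}}]\equiv^+\mathcal S_{\mathcal{BC}}\ \preceq^+\ \mathcal S_{\mathcal{BI}}\equiv^+\mathcal S_{\mathcal{BIC}}.$$
*The last inequality is strict unless $\Sigma_3^p=\Pi_3^p$.*

The chain follows from Proposition 1 and Theorems 2 and 4. Strictness follows from Theorem 14 of Nebel (2000), which excludes even polynomial plan growth from $\mathcal S_{\mathcal{BI}}$ to $\mathcal S_{\mathcal{BC}}$ under the same assumption.

## 4. Compilability Preserving the Number of Time Steps

GRAPHPLAN (Blum & Furst, 1997) minimizes time steps rather than operators. We use the restrictive semantics considered by Nebel (2000, Section 6.4). A set of STRIPS operators may share a time step if all are applicable, no two affect the same atom, and none deletes a precondition of another. Nebel conjectured that conditional effects cannot be compiled away while preserving the number of such steps, although linear growth appeared possible to him.

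For the source formalism, we allow any **time-step relation** $x\leadsto y$ that includes all single-operator transitions and implies that $y$ is reachable from $x$. We require only that it be decidable in NP, given $\Xi$, $x$, and $y$. This covers sequential plans in any P-checkable formalism. It also covers parallel plans whose steps are serializable and can be checked in polynomial time.

The idea is that one time step can guess an entire satisfying assignment, and a second one can check all clauses.

**Theorem 6** *Every formalism with a time-step relation in* NP *can be compiled to $\mathcal S$ in polynomial time such that a plan with $T$ time steps yields a plan with at most $T+5$ time steps.*

**Proof.** Compute a CNF formula $\Phi(X,Y,Z)$ that is satisfiable in $Z$ iff $Y$ is reachable from $X$ in at most three time steps. Include the clause $v\vee\neg v$ for each $v\in Y$. Take two state registers $Y^0,Y^1$, and let $\Phi_e=\Phi(Y^e,Y^{1-e},Z)$.

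For each variable $v\in Y^0\cup Y^1\cup Z$ there are atoms $v^0$, $v^1$, and $v^?$, the last meaning "unassigned." There are also mode atoms $m_0,m_1$ and an atom $\mathit{sat}_\gamma$ for each clause $\gamma$ of $\Phi$. The operators are as follows.

- $\mathit{set}(v,b)$ requires $v^?$, deletes it, and adds $v^b$.
- $\mathit{check}(e,\gamma,l)$, for a literal $l$ of the clause $\gamma$ in $\Phi_e$, requires $m_e$ and the atom saying that $l$ is true. It adds $\mathit{sat}_\gamma$.
- $\mathit{commit}(e)$ requires $m_e$ and all atoms $\mathit{sat}_\gamma$. It switches to mode $1-e$, deletes all $\mathit{sat}_\gamma$, and makes the variables in $Y^e\cup Z$ unassigned.

Initially, the mode is 0, $Y^0$ holds $\mathbf I$, all other variables are unassigned, and no $\mathit{sat}_\gamma$ is true. The goal is $m_0$ together with $\mathbf G$, expressed on $Y^0$.

Between two commits, assigned variables keep their values. When $\mathit{commit}(e)$ is applied, $Y^{1-e}$ is therefore fully assigned and every clause of $\Phi_e$ is satisfied. By induction, in mode $e$ the register $Y^e$ always holds a state reachable from $\mathbf I$. Parallel plans can be serialized, so every target plan implies the existence of a source plan.

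Conversely, up to three source time steps are simulated by three target time steps. The first sets all unassigned variables, the second checks one literal per clause, and the third commits. The operators within each of these steps do not interfere. Using an even number of such rounds, we need $6\lceil T/6\rceil\le T+5$ time steps. ■

**Corollary 7** *All formalisms of the family except $\mathcal S_{\mathcal{BI}}$ and $\mathcal S_{\mathcal{BIC}}$ can be compiled to basic STRIPS preserving the number of time steps up to an additive constant, for any source time-step relation in* NP. *For the two exceptions this is impossible unless $\Sigma_3^p=\Pi_3^p$.*

For the second claim, note that a time step contains only polynomially many operators. So Nebel's Theorem 14 applies again.

## 5. Compilability in Probabilistic Planning

We return to one action per step. We will show that random outcomes can take over the role of conditional effects, and that they can check much more.

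### 5.1 Probabilistic Domain Structures

A **probabilistic domain structure** over a deterministic formalism consists of a domain structure and a list of **actions**. Each action is an explicitly listed rational probability distribution on the operators. When an action is chosen, an operator is drawn, revealed, and applied. If it is not applicable, the run fails. A **policy** chooses actions depending on the history, possibly at random.

Let $\mathit{val}_T(\Pi)$ be the optimal probability of reaching a goal state within $T$ steps, and let $\mathit{val}(\Pi)=\sup_T\mathit{val}_T(\Pi)$. In **probabilistic STRIPS**, all operators belong to $\mathcal S$, and the operators of one action have the same precondition.

For the rest of this section, fix a deterministic PSPACE-checkable formalism, a probabilistic domain structure $\Xi$ over it, and $\eta=1/q$ for an integer $q\ge2$. "Polynomial" means polynomial in $\|\Xi\|+q$.

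We first make all operators total. Add an atom $\mathit{failed}$, which must be false initially and in the goal. If it is true or the operator is inapplicable, the operator sets it and changes nothing else. This preserves all values. It also preserves PSPACE-checkability, because a successor can be found by trying all states. Code the idle operator by 0 and the others by $1,\dots,h-1$, where we may assume $h\ge2$.

### 5.2 Register Programs

It is convenient to describe the target domain as a program. Its registers hold elements of a prime field $\mathbb F$ of polynomial cardinality. The instructions are:

- **compute** $u:=f(a,b)$, where $f:\mathbb F^2\to\mathbb F$ is any table;
- **guess** $u$: the agent chooses a value from a specified set;
- **draw** $u$: a value is drawn uniformly from a specified set;
- **assert** $a=b$: the run cannot continue if this is false;
- **record** $u$: the agent chooses a source action or idles, and $u$ receives the code of the operator drawn.

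A **bundle** is a sequence of at most 45 instructions, none of which reads a register written by a draw or record in the same bundle. The agent makes all choices of a bundle before its random events. A **register program** is a directed graph without self-loops whose edges are labeled by bundles. At each node, the agent chooses an outgoing edge.

**Lemma 8** *A register program of polynomial size can be translated in polynomial time into a probabilistic STRIPS domain structure that executes one bundle per step.*

**Proof.** Use an atom $[u=a]$ for each register and value, and an atom for each node. Create an action for every edge, every valuation of the registers mentioned in its bundle, and every combination of choices, provided the assertions hold. The action requires the atoms of the start node and of the valuation. It has one outcome for each combination of random results. This outcome moves to the end node and, for each register written, adds the atom of the new value and deletes those of all other values. Bundles have constant length, so there are polynomially many actions and outcomes. ■

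### 5.3 Verifying Many Blocks at Once

Checking one randomly chosen block would rarely catch a single false announcement. The following routine catches it with high probability, using only one bundle per recorded operator.

**Lemma 9** *In polynomial time one can construct a field $\mathbb F$, a number $N$, and a sequence $\mathit{Ver}$ of $N$ bundles with at most 44 instructions each and no record instructions. The routine $\mathit{Ver}$ works on a state register $x$, a buffer of $N$ operator codes, and private registers. It starts, before any draw, by guessing a* claim. *Let $x^*$ be the result of applying the buffered operators to $x$. Then:*

1. *The agent can make a correct claim and pass all assertions with certainty.*
2. *After a correct claim, the routine can only finish with $x^*$ in the state register.*
3. *After an incorrect claim, it finishes with probability at most $\eta$, whatever the agent does.*

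**Proof.** Let $N=Mn$, where $M=2^\mu$ will be chosen below. Cut the buffer into $M$ sequences $\Delta_1,\dots,\Delta_M$ of length $n$. A claim is a list of states $y_1,\dots,y_M$. With $y_0=x$, it is *correct* if all blocks $(y_{i-1},\Delta_i,y_i)$ are valid. In that case $y_M=x^*$.

Put $g=3nh$ and $b=\max\{M,h,2q\mu g\}$. Let $\mathbb F$ be a prime field with $b<|\mathbb F|\le2b$. A block is a point of $H^{3n}$, where $H=\{0,\dots,h-1\}\subseteq\mathbb F$. Let $Q:\mathbb F^{3n}\to\mathbb F$ be the polynomial of degree less than $h$ in each variable that is 0 on valid blocks and 1 on the rest of $H^{3n}$. Its total degree is at most $g$.

Lagrange's formula expresses $Q(w)$ as a sum over $H^{3n}$, so the statement $Q(w)=v$ can be decided in polynomial space. Every language in PSPACE has a polynomial-time public-coin interactive proof with perfect completeness (Shamir, 1992). By sequential repetition, we obtain one for this statement with error at most $\eta/2$.

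Index the $M$ blocks by $\{0,1\}^\mu$. Let $U:\mathbb F^\mu\to\mathbb F^{3n}$ be the multilinear map sending each index to its block. Then $R=Q\circ U$ has degree at most $g$ in each variable. Since $|\mathbb F|>M$, the claim is correct iff
$$\sum_{z\in\{0,1\}^\mu}R(z)=0.$$

The routine has five phases.

1. Guess the $N$ bits of the claim.
2. Set $v:=0$. For $k=1,\dots,\mu$, guess the coefficients of a univariate polynomial $\psi_k$ of degree at most $g$, assert $\psi_k(0)+\psi_k(1)=v$, draw $r_k\in\mathbb F$, and set $v:=\psi_k(r_k)$.
3. Compute $w=U(r_1,\dots,r_\mu)$.
4. Run the interactive proof for $Q(w)=v$. The prover's bits are guessed, the coins are drawn, and the verifier's decision is computed by a circuit and asserted.
5. Set $x:=y_M$.

Property 2 is immediate. For the other two, define
$$R_k(t)=\sum_{z\in\{0,1\}^{\mu-k}}R(r_1,\dots,r_{k-1},t,z).$$
After a correct claim, the choice $\psi_k=R_k$ passes phase 2 and leaves $v=R(r_1,\dots,r_\mu)=Q(w)$. Phase 4 can then be passed with certainty. This proves property 1.

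After an incorrect claim, we have $v\ne R_k(0)+R_k(1)$ for $k=1$. Whenever this inequality holds in round $k$, passing the assertion forces $\psi_k\ne R_k$. Then $\psi_k(r_k)\ne R_k(r_k)$ except with probability $g/|\mathbb F|$. So the inequality carries over to the next round or, for $k=\mu$, gives $v\ne Q(w)$. Phase 4 is thus entered with a true statement with probability at most $\mu g/|\mathbb F|\le\eta/2$. A false statement is accepted with probability at most $\eta/2$. This proves property 3.

It remains to count instructions. In phase 3, each of the $3n$ coordinates is evaluated by eliminating one variable at a time. This takes $M-1$ operations of the form $a+r_k(a'-a)$, with three instructions each. Phases 1, 3, and 5 therefore have at most $N+9N+n\le11N$ instructions.

Since $\log|\mathbb F|=O(\mu+\log(q\|\Xi\|))$, phases 2 and 4 have at most $(\|\Xi\|+q+\mu)^\kappa$ instructions, where $\kappa$ depends only on the formalism. Choose the least $\mu\ge3$ for which $2^\mu$ is at least this bound. Then $M$ and $|\mathbb F|$ are polynomial.

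Give each instruction of phases 2 and 4 its own bundle. This uses at most $M\le N/2$ bundles. The other phases contain no draws, and we pack them into bundles of 44 instructions. This uses at most $N/4+3\le N/2$ bundles. Finally, pad with empty bundles. ■

### 5.4 Probabilistic STRIPS Is Universal

We record operators in one buffer while verifying the other. One difficulty remains: an agent with poor prospects might profit from cheating. We remove this incentive by offering a lottery that is at least as good as cheating.

**Theorem 10** *Let $\Xi$ be a probabilistic domain structure over a fixed deterministic* PSPACE*-checkable formalism, and let $\eta=1/q$. In time polynomial in $\|\Xi\|+q$ one can compute a probabilistic STRIPS domain structure and a polynomially bounded number $D$. With modular state translations, every instance $\Pi$ over $\Xi$ satisfies, for all $T$,*
$$\mathit{val}_T(F(\Pi))\ \le\ \eta+(1-\eta)\,\mathit{val}_T(\Pi)\ \le\ \mathit{val}_{T+D}(F(\Pi)).$$
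*In particular, $\mathit{val}(F(\Pi))=\eta+(1-\eta)\,\mathit{val}(\Pi)$.*

**Proof.** Take two buffers, numbered 0 and 1. Let $\mathit{Rec}_e$ consist of $N$ bundles, each recording one entry of buffer $e$. Let $\mathit{Ver}_e$ be the routine of Lemma 9 for buffer $e$.

The program starts with $\mathit{Rec}_0$ and reaches node $L_0$. At $L_e$, the agent chooses between two paths of $N$ bundles:

- run $\mathit{Ver}_e$ and $\mathit{Rec}_{1-e}$, merged bundle by bundle, and go to $L_{1-e}$;
- run $\mathit{Ver}_e$ alone and go to the node $\mathit{End}$.

Translate this program by Lemma 8. Initially, the state register $x$ holds $\mathbf I$ and all other registers hold 0. The goal consists of the atom of $\mathit{End}$ and the atoms $[x_j=1]$ or $[x_j=0]$ corresponding to the literals of $\mathbf G$.

Add one action, *resign*, which requires $\mathit{End}$. With probability $\eta$, it adds all atoms $[x_j=0]$ and $[x_j=1]$ and thereby achieves the goal. Otherwise, it deletes the atom of $\mathit{End}$, after which no action is applicable. Put $D=2N+1$.

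For the second inequality, take an optimal source policy for horizon $T$. The target agent records its actions, and idles once the goal has been reached or $T$ actions have been taken. The agent knows the source state, because it sees the operators drawn. It makes correct claims and passes all assertions. After filling $\max\{1,\lceil T/N\rceil\}$ buffers, it proceeds to $\mathit{End}$ and resigns if the goal does not hold. This takes at most $T+2N+1$ steps and succeeds with probability $\mathit{val}_T(\Pi)+\eta(1-\mathit{val}_T(\Pi))$.

For the first inequality, fix any target policy. The non-idle operators it records form a run of a source policy. This source policy simulates the target policy, using private randomness for the draws, and executes each action as it is recorded.

Stop the target run as soon as an incorrect claim has been completed or $\mathit{End}$ has been reached. A run that is never stopped does not succeed. Let $W$ be the event that the run is stopped at $\mathit{End}$ within $T$ steps, with $x$ satisfying $\mathbf G$. In this event, every recorded buffer has been verified with a correct claim. Hence $x$ is the true result of at most $T$ source actions, and so $\Pr[W]\le\mathit{val}_T(\Pi)$.

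For any other stopped history, the conditional probability of success within $T$ steps is at most $\eta$. After an incorrect claim, this follows from Lemma 9. The simultaneous recording does not matter, since it touches only the other buffer and is independent of the draws. At $\mathit{End}$ with the goal unsatisfied, only *resign* is available. Thus the success probability is at most
$$\Pr[W]+\eta(1-\Pr[W])\le\eta+(1-\eta)\,\mathit{val}_T(\Pi).$$
Letting $T$ tend to infinity gives the last claim. ■

The theorem also applies to fully observable nondeterministic planning. If every listed outcome is given positive probability, a strong plan of depth at most $T$ exists iff $\mathit{val}_T=1$.

**Corollary 11** *The probabilistic versions of all twelve formalisms compile to probabilistic STRIPS in the sense of Theorem 10. Their nondeterministic versions compile to nondeterministic STRIPS, preserving the existence of strong plans and increasing their depth by at most an additive polynomial.*

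The shift $\eta$ cannot be removed in general. Suppose Theorem 10 held with $\eta=0$ for $\mathcal S_{\mathcal{BI}}$. Treating each target outcome as a separate operator would then give a classical scheme from $\mathcal S_{\mathcal{BI}}$ to $\mathcal S$ with polynomial plan growth. By Nebel's Theorem 14, this would imply $\Sigma_3^p=\Pi_3^p$.

## 6. The Remaining Case

We have not determined whether the first two inequalities of Corollary 5 are strict. The next proposition shows that separating either class from conditional effects would require a major complexity-theoretic result.

**Proposition 12** *If $\mathsf{PSPACE}\subseteq\mathsf{NP/poly}$, then $\mathcal S_{\mathcal C}\preceq^+\mathcal S$. If $\mathsf P$ has polynomial-size formulae, then $\mathcal S_{\mathcal C}\preceq^+\mathcal S_{\mathcal B}$.*

**Proof.** Reachability between two states is in PSPACE. Under the first assumption, the formula $\Phi$ in the proof of Theorem 6 can therefore be chosen to express unbounded reachability. Two rounds then suffice, and they contain polynomially many operators.

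Under the second assumption, the formula $\Phi$ in the proof of Theorem 4 needs no variables $U$. The initial specification is then complete, and the target is in $\mathcal S_{\mathcal B}$. ■

We can also show that the question is one of all or nothing. Nebel's polynomial scheme spends a number of steps linear in the number of effects of an operator. Any polynomial improvement on this, even an amortized one, would remove the overhead entirely. Let $m(o)$ be the number of effects of $o$ with a non-trivial condition.

**Theorem 13** *Suppose that for some $0<\varepsilon<1$ and some integer $c$, a compilation scheme from $\mathcal S_{\mathcal C}$ to $\mathcal S$ turns every plan $\langle o_1,\dots,o_T\rangle$ into one of length at most*
$$c\sum_{t=1}^T(1+m(o_t))^{1-\varepsilon}+\|\Xi\|^{O(1)}.$$
*Then $\mathcal X\preceq^+\mathcal S$ for every* P*-checkable formalism $\mathcal X$.*

**Proof.** Modify the construction of Theorem 2 so that a group has $Jn$ steps and announces $J$ consecutive blocks, where $J$ is a power of two. The last announced state is written into $\Sigma$, and the others into new registers. The circuit consists of $J$ copies of $C$ and a binary tree of disjunctions. The number $D$ is $Jn$ plus the depth of this circuit. The correctness proof is unchanged.

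The first operator of a group has at most $Ja$ conditional effects, where $a$ is polynomial in $\|\Xi\|$ and independent of $J$. The other *step* operators have none. Choose a polynomially bounded $J\ge(2a)^{1/\varepsilon}$, so that $(1+Ja)^{1-\varepsilon}\le J$.

Now apply the assumed scheme. Each full group costs at most $c(Jn+J)\le2cJn$ steps, and the remainder of the plan costs polynomially many. A source plan of length $T$ thus yields one of length $2cT+\|\Xi\|^{O(1)}$.

To remove the factor $2c$, first replace the source operators by all sequences of at most $2c$ of them. This formalism is again P-checkable, has polynomially larger domain structures, and turns a plan of length $T$ into one of length $\lceil T/2c\rceil$. ■

## 7. Summary and Discussion

We asked whether the features of a planning language have to be paid for at every step of a plan. For a large range of formalisms, they do not:

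- Conditional effects can simulate every P-checkable formalism with only an additive increase in plan size.
- With parallel steps, basic STRIPS can do the same, and the increase in time steps is a constant.
- With random outcomes, basic STRIPS can simulate every polynomial-space successor function with an additive increase in the horizon and an inverse-polynomial, exactly known shift in goal probability.

Hence a lower bound obtained from one-step plans should not by itself be taken as a bound on the cost per step. On the positive side, a single construction now serves for many features. For instance, Gigante and Scala (2023) compile bounded numeric planning to $\mathcal S_{\mathcal{BC}}$ preserving plan size exactly, and Corollary 3 removes the formulae at an additive price. There is no conflict with the lower bound of Thiébaux, Hoffmann, and Nebel (2005) for axioms, which concerns domain descriptions before grounding.

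These are results about expressiveness, and we do not claim that the compiled instances are easy to solve. The polynomials in Section 5 are large. Moreover, a wrong announcement is detected only after a delay, which creates dead ends for a forward search.

The main open problem is whether $\mathcal S_{\mathcal C}\preceq^+\mathcal S$. In view of Proposition 12, a negative answer will probably have to be conditional. It is tempting to assume that space-bounded computations have no substantially faster non-interactive proofs. However, a recent preprint gives Merlin–Arthur proofs with cost $t^{3/4+\varepsilon}$ for computations with superpolynomial time $t$ and space $t^{o(1)}$ (*Short Non-Interactive Proofs for Time-Space Computations*, 2026). We do not know whether such ideas can be carried out with the very weak checks available in deterministic STRIPS. By Theorem 13, saving any polynomial factor would be enough.
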